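# A First-Order Proof of the Minimax Rates in Softmax-Contaminated Mixture of Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

A softmax-contaminated mixture of experts (MoE) combines a frozen pre-trained model with a trainable Gaussian prompt through an input-dependent gate. Yan et al. (2025) derived uniform rates for its maximum likelihood estimator from two Hellinger lower bounds, one for a prompt that is distinguishable from the pre-trained model and one for a prompt that can merge with it. We obtain both bounds from a single exact identity with two terms. The proof uses first derivatives only and no empirical process theory. In the merging case it yields a stronger inequality, under which the prompt parameters keep the parametric rate. We also show that the original statement for this case needs a correction: it fails near a zero gating slope, and it omits a necessary identifiability condition.

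## 1 Introduction

In a contaminated MoE, one expert is known and fixed, while a second expert, the prompt, is learned together with a gate. Yan et al. [1] analyzed this model under softmax gating. Their main results, Theorems 1 and 3 of [1], bound a parameter loss by the Hellinger distance, uniformly over the true parameter. The proof of their Theorem 3 separates three asymptotic cases. In the first, it performs four second-order Taylor expansions and tracks fourteen families of coefficients.

Our starting point is that the model density has the form $p_G=f_0+\lambda_\gamma(f_\theta-f_0)$, where $f_0$ is the pre-trained model, $f_\theta$ is the prompt and $\lambda_\gamma$ is the gate. Hence

$$
p_G-p_{G_*}=\lambda_\gamma\,(f_\theta-f_{\theta^*})+(\lambda_\gamma-\lambda_{\gamma^*})\,(f_{\theta^*}-f_0). \tag{1}
$$

We take as our loss the sum of the sizes of these two terms. It then suffices to show that the terms cannot cancel. Our contributions are as follows, with theorems numbered as in [1].

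*(i) Distinguishable setting.* Here a cancellation in (1) directly contradicts distinguishability, which gives Theorem 1.

*(ii) Non-distinguishable setting.* Here a cancellation is ruled out in three short steps. Our loss dominates the loss of [1], so Theorem 3 gives every conclusion of its counterpart in [1], together with the faster rates in Table 1.

*(iii) Corrected hypotheses.* Our Theorem 3 uses only a first-order part of the strong identifiability condition of [1], but it has one hypothesis that is absent from [1]. This is unavoidable: Proposition 3 shows that the original statement is false without it. The added hypothesis holds for the GELU, sigmoid and tanh experts proposed in [1].

We also prove the density estimation rate and the minimax lower bounds, so that no result of [1] is used. All proofs are in the appendices.

**Notation.** We write $a\lesssim b$ if $a\le Cb$ for a constant $C$ depending only on the model and the parameter space, and $a\asymp b$ if also $b\lesssim a$. The Euclidean norm is $\|\cdot\|$, and $d_H^2(p,p')=\frac12\int(\sqrt p-\sqrt{p'})^2dy$. For a function of $(x,y)$, we set $\int g:=\mathbb E_X\int g(X,y)\,dy$. Functions that agree almost everywhere (a.e.) are identified.

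**Table 1.** Estimation rates up to logarithmic factors. Here $\Delta_*$ is the distance from the true prompt parameters to the pre-trained ones.

| Setting | $e^{\tau}$ | $\beta$ | $(\eta,\nu)$ |
|---|---|---|---|
| Distinguishable ([1] and Theorem 1) | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/2}$ |
| Non-distinguishable, as stated in [1] | $n^{-1/2}\Delta_*^{-2}$ | $n^{-1/2}\Delta_*^{-1}$ | $n^{-1/2}\Delta_*^{-1}$ |
| Non-distinguishable (Theorem 3) | $n^{-1/2}\Delta_*^{-1}$ | $n^{-1/2}\Delta_*^{-1}$ | $n^{-1/2}$ |

## 2 Preliminaries

### 2.1 Problem Setup

**Problem setting.** Write $\gamma=(\beta,\tau)\in\mathbb R^d\times\mathbb R$, $\theta=(\eta,\nu)\in\mathbb R^q\times(0,\infty)$ and $G=(\gamma,\theta)$. Let $f_0(y|x)$ be a known conditional density on $\mathbb R$, and let $f_\theta(y|x)$ be the Gaussian density with mean $h(x,\eta)$ and variance $\nu$. The model is

$$
p_G(y|x)=(1-\lambda_\gamma(x))f_0(y|x)+\lambda_\gamma(x)f_\theta(y|x),\qquad
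\lambda_\gamma(x)=\frac{e^{\beta^\top x+\tau}}{1+e^{\beta^\top x+\tau}}.
$$

The parameter $G$ ranges over a compact set $\Xi$, whose projections onto the $\gamma$ and $\theta$ coordinates are $\Gamma$ and $\Theta$. The covariate $X$ has a density on a bounded set $\mathcal X\subset\mathbb R^d$.

The expert $h$ is continuously differentiable in $\eta$, with $h$ and $\nabla_\eta h$ bounded on $\mathcal X\times K$ for every compact $K$. The setup of [1] mentions only differentiability, but its Taylor remainders and covering bounds require uniform control of this kind.

**Maximum likelihood estimation (MLE).** We observe $n\ge2$ i.i.d. pairs $(X_i,Y_i)$ with $Y_i|X_i\sim p_{G_*}$, where $G_*\in\Xi$ may depend on $n$. The MLE $\widehat G_n$ is a measurable maximizer of $\prod_i p_G(Y_i|X_i)$ over $\Xi$. We set

$$
\mathsf h(G,G_*)=\mathbb E_X\,d_H\big(p_G(\cdot|X),p_{G_*}(\cdot|X)\big),\qquad
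H^2(G,G_*)=1-\int\sqrt{p_G\,p_{G_*}}.
$$

Since $H^2=\mathbb E_Xd_H^2$, Jensen's inequality gives $\mathsf h\le H$.

**Related work.** Uniform rates for contaminated mixtures without covariates were obtained by Gadat et al. [2] and Do et al. [3]. Contaminated MoE with input-free gates were studied in [4, 5], and the softmax gate in [1]. A later treatment of multinomial experts [6] keeps the second-order expansion of [1].

Several of our ingredients are known. Normalizing a density difference and applying Fatou's lemma is a standard device [7], which [1] also uses. Our treatment of secants follows the familiar compactness proof that an embedding of a compact manifold is bi-Lipschitz. The benefit of a non-constant logistic weight for identifiability appears in Shen and He [8] and Deb et al. [9]. Proposition 1 is a single-scale version of the classical likelihood ratio argument; see Wong and Shen [10]. What we add is the reduction of both settings to (1), its analysis, and the counterexamples.

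**Challenges.** The bounds must be uniform as any of the three differences in (1) tends to zero, at any relative speed. We therefore normalize each difference separately.

### 2.2 Fundamental Properties of the Softmax-Contaminated MoE

**Definition 1 (Secants).** Let $(g_a)$ be one of the families $(f_\theta)$ and $(\lambda_\gamma)$. If $a\ne a'$, the *secant* of $g$ at $(a,a')$ is $(g_a-g_{a'})/\|a-a'\|$. If $a=a'$, a secant is any function $u^\top\nabla_a g_a$ with $\|u\|=1$.

In both cases a secant $S$ satisfies $g_a-g_{a'}=\|a-a'\|S$, and

$$
S=\int_0^1u^\top\nabla g_{a'+t(a-a')}\,dt\quad\text{for a unit vector $u$ with } a-a'=\|a-a'\|u. \tag{2}
$$

**Definition 2 (Identifiability and distinguishability).** We consider the following conditions.

- **(I)** No secant of $f$ at a pair of points of $\Theta$ is zero a.e.
- **(D)** If $A$ is a secant of $f$ at $(\theta,\theta^*)\in\Theta^2$, there is no measurable function $k(x)$ with $f_{\theta^*}-f_0=k(x)A$ a.e.

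Condition (I) holds if $\eta\mapsto h(\cdot,\eta)$ is injective and has linearly independent partial derivatives. Condition (D) holds, for instance, if $f_0$ is a Laplace density, because $f_{\theta^*}-k(x)A$ is smooth in $y$.

Distinguishability in [1, Definition 1] requires that, for $\theta\neq\theta^*$, every relation

$$
b_0(x)f_0+b_1(x)f_\theta+c_0(x)f_{\theta^*}+c(x)^\top\nabla f_{\theta^*}=0
$$

be trivial. A failure of (I) or (D) is a nontrivial relation of this form, so distinguishability implies both conditions.

The next result requires neither condition, nor the boundedness and tail assumptions on $f_0$ made in [1].

**Proposition 1 (Model convergence).** We have $H(G,G')\lesssim\|G-G'\|$ on $\Xi$, and

$$
\sup_{G_*\in\Xi}\mathbb E\,H^2(\widehat G_n,G_*)\lesssim\log(n)/n.
$$

The proof is in Appendix B.1.

## 3 Convergence Analysis of Parameter Estimation

In both settings we use the loss suggested by (1),

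$$
D(G,G_*)=\|\theta-\theta^*\|+\rho(\theta^*)\,\|\gamma-\gamma^*\|,
$$

where $\rho(\theta^*)$ is the scale of $f_{\theta^*}-f_0$, specified below.

### 3.1 Distinguishable Setting

Here we take $\rho\equiv1$. The loss of [1] is

$$
D_1(G,G_*)=|e^\tau-e^{\tau^*}|+(e^\tau+e^{\tau^*})\,\|(\beta,\theta)-(\beta^*,\theta^*)\|.
$$

**Theorem 1.** Assume (I) and (D). Then $\mathsf h\gtrsim D\gtrsim D_1$ on $\Xi\times\Xi$. Consequently,

$$
\sup_{G_*\in\Xi}\mathbb E\,|e^{\widehat\tau_n}-e^{\tau^*}|^2\lesssim\frac{\log n}{n},\qquad
\sup_{G_*\in\Xi}\mathbb E\big[e^{2\tau^*}\|(\widehat\beta_n,\widehat\theta_n)-(\beta^*,\theta^*)\|^2\big]\lesssim\frac{\log n}{n}. \tag{3}
$$

The proof is in Appendix A.2. These rates are optimal up to the logarithm.

**Theorem 2.** Suppose that $\Xi$ has nonempty interior. For all large $n$, and any estimator in place of $\widehat G_n$, both suprema in (3) are $\gtrsim1/n$.

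This implies the lower bounds $n^{-1/r}$, $0<r<1$, of [1]. The proof is in Appendix A.4.

### 3.2 Non-distinguishable Setting

Now let $f_0=f_{\theta_0}$ with $\theta_0=(\eta_0,\nu_0)$. We adjoin $\theta_0$ to $\Theta$ and take $\rho(\theta)=\|\theta-\theta_0\|$. With $\Delta=\rho(\theta)$ and $\Delta_*=\rho(\theta^*)$, the loss of [1] is

$$
\begin{aligned}
D_2(G,G_*)={}&e^\tau\Delta^2+e^{\tau^*}\Delta_*^2-\min\{e^\tau,e^{\tau^*}\}(\Delta^2+\Delta_*^2)\\
&+(e^\tau\Delta+e^{\tau^*}\Delta_*)\,\|(\beta,\theta)-(\beta^*,\theta^*)\|.
\end{aligned}
$$

Beyond (I), our conditions involve the expert only through the space

$$
V=\{u^\top\nabla_\eta h(\cdot,\eta_0):u\in\mathbb R^q\}.
$$

**Definition 3 (First-order identifiability).** We consider the following conditions, each required for all $\gamma,\gamma'\in\Gamma$ and all nonzero $v,w\in V$.

- **(S1)** $e^{\beta^\top x}v\notin V+x_1V+\dots+x_dV$.
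- **(S2)** If $\lambda_\gamma v=\lambda_{\gamma'}w$, then $\beta=\beta'$.

**Proposition 2 (Examples).** Let $h(x,\eta)=\varphi(\eta^\top x)$, where $\varphi$ is real analytic on $\mathbb R$ and $\varphi'(0)\ne0$. Then (I) and (S2) hold, and (S1) holds if $\beta\neq0$ throughout $\Xi$.

This covers GELU, sigmoid and tanh experts. It also covers linear experts, which [1] excludes. The proof is in Appendix B.2.

**Theorem 3.** Let $f_0=f_{\theta_0}$, and assume (I) and (S1).

(a) There is $\varepsilon>0$ such that $\mathsf h\gtrsim D\gtrsim D_2$ for all $G,G_*\in\Xi$ with $\|\beta-\beta^*\|\le\varepsilon$.

(b) If (S2) also holds, then $\mathsf h\gtrsim D\gtrsim D_2$ on all of $\Xi\times\Xi$, and

$$
\sup_{G_*\in\Xi}\mathbb E\big[\|\widehat\theta_n-\theta^*\|^2+\Delta_*^2\|\widehat\gamma_n-\gamma^*\|^2\big]\lesssim\log(n)/n. \tag{4}
$$

In particular,

$$
\sup_{G_*\in\Xi}\mathbb E\big[\Delta_*^4\,|e^{\widehat\tau_n}-e^{\tau^*}|^2\big]\lesssim\log(n)/n, \tag{5}
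$$

$$
\sup_{G_*\in\Xi}\mathbb E\big[e^{2\tau^*}\Delta_*^2\,\|(\widehat\beta_n,\widehat\theta_n)-(\beta^*,\theta^*)\|^2\big]\lesssim\log(n)/n. \tag{6}
$$

The proof is in Appendix A.3. Theorem 3 of [1] asserts $\mathsf h\gtrsim D_2$, together with (5) and (6) over the smaller set

$$
\Xi(l_n)=\Big\{G\in\Xi:\ e^\tau\sqrt n\,\min_{i,j}\{\eta_i^2,\nu^2,\beta_j^2\}\ge l_n\Big\},\qquad l_n/\log n\to\infty.
$$

**Comparison of hypotheses.** The proof in [1] uses the injectivity of $\theta\mapsto f_\theta$ and *strong identifiability* [1, Definition 2]. Write $h_i$ and $h_{ij}$ ($i\le j$) for the partial derivatives of $h$ in $\eta$. Strong identifiability asks that, for all $\beta$ and $\eta$, each of the lists

$$
\{h_i,\ e^{\beta^\top x}h_i\},\qquad
\{1,\ x_k,\ e^{\beta^\top x},\ h_ih_j,\ e^{\beta^\top x}h_ih_j\},\qquad
\{h_i,\ e^{\beta^\top x}h_i,\ x_kh_i,\ h_{ij},\ e^{\beta^\top x}h_{ij}\} \tag{7}
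$$

be linearly independent. No expert satisfies this at $\beta=0$. If it is imposed for the slopes occurring in $\Xi$, then the first list and injectivity give (I), and the third list gives (S1).

Thus part (a) holds under the hypotheses of [1], and part (b) adds only (S2). The next result shows that we can neither admit zero slopes nor drop (S2).

**Proposition 3 (Necessity).** Let $f_0=f_{\theta_0}$ and $\Xi=\Gamma\times\Theta$, with $\theta_0$ in the interior of $\Theta$.

(a) If some $(0,\tau)$ is an interior point of $\Gamma$, then $\mathsf h\gtrsim D_2$ is false for every expert $h$.

(b) If (S2) fails, then $\mathsf h\gtrsim D_2$ is false.

(c) There are a smooth expert and a set $\Gamma$ with no zero slope such that (I) holds and the lists (7) are independent for all $\beta\ne0$ and all $\eta$, but (S2) fails. In this example (6) fails for every estimator, even over $\Xi(\log^2n)$.

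The proof is in Appendix B.3. For such $\Xi$, and under (I) and (S1), the inequality $\mathsf h\gtrsim D_2$ is therefore *equivalent* to (S2), so Theorem 3 proves it whenever it is true.

**Theorem 4.** Suppose that $\Xi$ has nonempty interior and $l_n=o(\sqrt n)$. For all large $n$, and any estimator in place of $\widehat G_n$, the suprema in (5) and (6) are $\gtrsim1/n$, even when restricted to $\Xi(l_n)$.

The proof is in Appendix A.4. Some conditions on $\Xi$ and $l_n$ are implicit in the lower bounds of [1], since otherwise $\Xi$ could be a single point or $\Xi(l_n)$ could be empty. Theorem 4 is consistent with the faster rates (4), because its bound is already attained where $\Delta_*\asymp1$.

### 3.3 Practical Implications

*1. Overlap slows down the gate only.* Under the conditions of Theorem 3(b), the prompt parameters are estimated at the rate $\sqrt{\log(n)/n}$, however close they are to the pre-trained ones.

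*2. The gate should depend on the input.* A nearly constant gate can be traded against the size of the prompt's deviation from the pre-trained model. This is the mechanism behind Proposition 3(a).

## 4 Conclusion

Both Hellinger lower bounds for the softmax-contaminated MoE express one fact: a change of the prompt cannot cancel a change of the gate. Secants make this fact uniform without higher-order expansions. The sharp loss for parameter spaces that contain a zero slope is not determined here.

## Appendix A: Proof of Main Results

### A.1 The Common Step

Given $(G,G_*)$, we use the following notation.

- $A$ is a secant of $f$ at $(\theta,\theta^*)$.
- $B$ is a secant of $\lambda$ at $(\gamma,\gamma^*)$.
- $R=f_{\theta^*}-f_0$ in the distinguishable setting, and $R$ is a secant of $f$ at $(\theta^*,\theta_0)$ in the non-distinguishable setting.

In both settings $f_{\theta^*}-f_0=\rho(\theta^*)R$. The zero set of $B$ is that of a nonzero affine function of $x$, so $B\ne0$ a.e.

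**Lemma 1.** Assume (I). Suppose that $\mathsf h/D\to0$ along a sequence of pairs in $\Xi\times\Xi$ with $D>0$. Then the sequence has a limit point $(G,G_*)$ at which, for some choice of $A,B,R$ and some constant $c$,

$$
R=k(x)A\quad\text{a.e.},\qquad\text{where } k=c\,\lambda_\gamma/B. \tag{8}
$$

*Proof.* For each pair in the sequence, (1) reads

$$
\frac{p_G-p_{G_*}}{D}=s\,\lambda_\gamma A+(1-s)\,BR,\qquad s=\frac{\|\theta-\theta^*\|}{D}\in[0,1].
$$

Pass to a subsequence along which the parameters, the numbers $s$ and the unit vectors in (2) all converge. By (2) and the continuity of the gradients, each secant converges pointwise to a secant at the limiting pair. Since $\int|p_G-p_{G_*}|\le2\sqrt2\,\mathsf h$, Fatou's lemma shows that the limits satisfy

$$
s\,\lambda_\gamma A+(1-s)\,BR=0\quad\text{a.e.}
$$

Condition (I) excludes $s=1$, so (8) holds with $c=-s/(1-s)$. ∎

### A.2 Proof of Theorem 1

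If $\mathsf h\gtrsim D$ were false, Lemma 1 would give $f_{\theta^*}-f_0=k(x)A$, contradicting (D). Compactness of $\Xi$ gives $D_1\lesssim D$. Hence $D_1\lesssim\mathsf h\le H$, and (3) follows from Proposition 1. ∎

### A.3 Proof of Theorem 3

Suppose that the bound $\mathsf h\gtrsim D$ in (a) or (b) is false. Then $\mathsf h/D\to0$ along a sequence of pairs, and in case (a) we may take $\beta-\beta^*\to0$ along it. Since $|\Delta-\Delta_*|\le\|\theta-\theta^*\|$ and $\Gamma$ is bounded, swapping $G$ and $G_*$ changes $D$ by at most a constant factor. So we may assume $\Delta_*\le\Delta$ throughout.

Lemma 1 now gives a pair satisfying (8) and $\Delta_*\le\Delta$, with $\beta=\beta^*$ in case (a). By (I), $R$ is not zero a.e. Thus $c\neq0$, and $k\ne0$ a.e.

**Step 1: Both prompts equal the pre-trained model.** Distinct Gaussian densities are linearly independent over the polynomials in $y$. Indeed, among the terms with nonzero coefficient, the one with the lexicographically largest (variance, mean) dominates as $y\to+\infty$.

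Fix $x$ such that $k(x)\neq0$ and $R=k(x)A$ for all $y$. Almost every $x$ qualifies. At this $x$, the function $A$ is a combination of $f_\theta$ and $f_{\theta^*}$, and $R$ is a combination of $f_{\theta^*}$ and $f_0$, with coefficients polynomial in $y$.

Suppose that $f_\theta(\cdot|x)\neq f_0(\cdot|x)$. Then one of these two Gaussians also differs from $f_{\theta^*}(\cdot|x)$. The secant containing it is then a difference quotient, so this Gaussian occurs exactly once in $R-k(x)A$, with a nonzero coefficient. This contradicts independence.

Hence $f_\theta=f_0$ a.e., and $\theta=\theta_0$ by (I). Since $\Delta_*\le\Delta=0$, also $\theta^*=\theta_0$.

**Step 2: Removing the response.** Both $A$ and $R$ are now directional derivatives at $\theta_0$. Writing $\partial_\mu$ and $\partial_\nu$ for derivatives in the mean and the variance,

$$
A=v\,\partial_\mu f_0+a\,\partial_\nu f_0,\qquad R=w\,\partial_\mu f_0+b\,\partial_\nu f_0,\qquad v,w\in V,\quad a,b\in\mathbb R.
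$$

As functions of $y$, $\partial_\mu f_0$ is odd about the mean and $\partial_\nu f_0$ is even. So (8) gives $w=kv$ and $b=ka$. If $a=0$, then $v\neq0$ by (I). If $a\ne0$, then $k$ is constant, and $V\neq\{0\}$ by (I). In either case, multiplication by $k$ sends some nonzero element of $V$ to a nonzero element of $V$. Absorbing $c$ and renaming, we obtain

$$
\lambda_\gamma v=Bw\qquad\text{for some nonzero } v,w\in V. \tag{9}
$$

**Step 3: Contradiction.** Suppose first that $\beta=\beta^*$. Then $B=\lambda_\gamma(1-\lambda_{\gamma^*})\,\ell$ for an affine function $\ell$. Explicitly, $\ell(x)=u^\top(x,1)$ if $\tau=\tau^*$, and $\ell=(1-e^{\tau^*-\tau})/|\tau-\tau^*|$ otherwise. So (9) becomes

$$
(1+e^{\beta^\top x+\tau^*})\,v=\ell\,w,
$$

contradicting (S1). If $\beta\ne\beta^*$, which occurs only in case (b), then (9) becomes

$$
\lambda_{\gamma^*}w=\lambda_\gamma\big(w-\|\gamma-\gamma^*\|\,v\big),
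$$

contradicting (S2). This proves $\mathsf h\gtrsim D$ in both cases.

**Consequences.** The first line of $D_2$ is at most $|e^\tau-e^{\tau^*}|(\Delta^2+\Delta_*^2)$. By compactness and $\Delta\le\Delta_*+\|\theta-\theta^*\|$,

$$
D_2\lesssim(\Delta+\Delta_*)\,\|G-G_*\|\lesssim D.
$$

Bound (4) follows from $D\lesssim H$ and Proposition 1. It implies (5) and (6) because $\Xi$ is bounded. ∎

### A.4 Proofs of Theorems 2 and 4

We use Le Cam's two-point bound [11, Chapter 2]. If $H^2(G,G')\le1/(8n)$, the laws of the two samples are within total variation distance $1/2$. Every estimator $T$ of a real functional $\psi$ then satisfies

$$
\max_{G_*\in\{G,G'\}}\mathbb E\,|T-\psi(G_*)|^2\ge|\psi(G)-\psi(G')|^2/16. \tag{10}
$$

Choose a closed ball in $\Xi$ on which $\rho>0$ and no coordinate vanishes. On this ball the weights in (3), (5) and (6) are bounded below. If $l_n=o(\sqrt n)$, the ball lies in $\Xi(l_n)$ for large $n$.

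Let $G$ be its center, and obtain $G'$ by adding $\delta/\sqrt n$ to both $\tau$ and $\beta_1$. By Proposition 1, $H^2(G,G')\le1/(8n)$ for a small fixed $\delta>0$. Applying (10) to $\psi=e^\tau$ and to $\psi=\beta_1$ proves both theorems. ∎

## Appendix B: Proof of Auxiliary Results

### B.1 Proof of Proposition 1

On the convex hull of $\Xi$ we have $\|\nabla_\gamma p_G\|\lesssim p_G$ and $\|\nabla_\theta p_G\|\lesssim(1+y^2)\lambda_\gamma f_\theta$. Since $\lambda_\gamma f_\theta\le p_G$, there is $\kappa>0$ such that

$$
\|\nabla_G\sqrt{p_G}\|\lesssim\sqrt{p_G}+(1+y^2)\sqrt{f_\theta}\lesssim\sqrt{f_0}+e^{-\kappa y^2}.
$$

Thus $|\sqrt{p_G}-\sqrt{p_{G'}}|\le\|G-G'\|\,M$ for a function $M$ with $L^2:=\int M^2<\infty$. This proves the first claim.

Let $m=d+q+2$ and $t>0$. Cover the set $\{G\in\Xi:H^2(G,G_*)\ge t\}$ by $O(n^m)$ balls of radius $1/n$, with centers $G_j$ in that set. If $\widehat G_n$ lies in the $j$th ball, then

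$$
1\le\prod_{i=1}^n\sqrt{\frac{p_{\widehat G_n}}{p_{G_*}}}\,(X_i,Y_i)\le\prod_{i=1}^n\frac{\sqrt{p_{G_j}}+M/n}{\sqrt{p_{G_*}}}\,(X_i,Y_i).
$$

The factors on the right are independent. By the Cauchy–Schwarz inequality, each has mean at most $1-t+L/n$. Markov's inequality and a union bound give

$$
\mathbb P\big(H^2(\widehat G_n,G_*)\ge t\big)\le\min\{1,\ Cn^me^{-nt}\},
$$

with $C\ge1$ independent of $G_*$. Integrating over $t$ yields $\mathbb E H^2\le(1+\log(Cn^m))/n$. ∎

### B.2 Proof of Proposition 2

All functions below are real analytic in $x$, so an identity that holds a.e. holds on all of $\mathbb R^d$. At $x=0$, the $x$-gradients of $h(x,\eta)$ and $u^\top\nabla_\eta h(x,\eta)$ are $\varphi'(0)\eta$ and $\varphi'(0)u$. This gives (I).

The elements of $V$ are $\varphi'(\eta_0^\top x)\,u^\top x$, and the common factor $\varphi'(\eta_0^\top x)$ cancels from (S1) and (S2). Condition (S1) holds because $e^{\beta^\top x}u^\top x$ is not a polynomial when $\beta,u\neq0$.

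For (S2), suppose that $\lambda_\gamma\,u^\top x=\lambda_{\gamma'}\,u'^\top x$ with $u,u'\ne0$. Comparing zero sets gives $u'=cu$ with $c\neq0$, so

$$
1+e^{-\beta'^\top x-\tau'}=c\,(1+e^{-\beta^\top x-\tau}).
$$

Linear independence of distinct exponentials forces $\beta=\beta'$. ∎

### B.3 Proof of Proposition 3

Put $N(g)=(\int g^2/f_0)^{1/2}$. Since $p_G\gtrsim f_0$, we have $\mathsf h\le H\lesssim N(p_G-p_{G'})$. Near $\theta_0$, the derivatives of $f_\theta$ used below are bounded by a multiple of $f_0^{3/4}$, and $N(f_0^{3/4})<\infty$. By dominated convergence, the following expansions as $t\downarrow0$ therefore hold in the norm $N$.

**(a)** Let $\pi=e^\tau/(1+e^\tau)$ and $\mathbf 1=(1,\dots,1)$, and set

$$
G_t=\Big(\frac{t\,\mathbf 1}{1-\pi},\ \tau,\ \eta_0,\ \nu_0+\frac{t^2}{\pi}\Big).
$$

The gate equals $\pi(1+t\,\mathbf 1^\top x)+O(t^2)$, so

$$
p_{G_t}=f_0+t^2(1+t\,\mathbf 1^\top x)\,\partial_\nu f_0+O(t^4).
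$$

The displayed terms do not depend on $\tau$. Define $G_t'$ in the same way from a fixed nearby $\tau'\neq\tau$. Then $\mathsf h(G_t,G_t')\lesssim t^4$, whereas $D_2(G_t,G'_t)\gtrsim\Delta\,\|\beta-\beta'\|\asymp t^3$.

**(b)** Suppose that $\lambda_\gamma v=\lambda_{\gamma'}w$ with $\beta\neq\beta'$, where $v=u^\top\nabla_\eta h(\cdot,\eta_0)$ and $w=u'^\top\nabla_\eta h(\cdot,\eta_0)$ are nonzero. Set

$$
G_t=(\gamma,\eta_0+tu,\nu_0),\qquad G'_t=(\gamma',\eta_0+tu',\nu_0).
$$

Both densities equal $f_0+t\,\lambda_\gamma v\,\partial_\mu f_0+o(t)$. Hence $\mathsf h(G_t,G_t')=o(t)$, whereas $D_2(G_t,G_t')\gtrsim t$.

**(c)** Let $X$ be uniform on $[0,1]$, and take $\Gamma=[-2,-1]\times[-1,1]$ and $\eta_0=(1,1)$. Define

$$
g_1=1+e^x,\qquad g_2=1+e^{2x},\qquad h(x,\eta)=\exp\{x^2(\eta_1g_1+\eta_2g_2)\}.
$$

Then $h_i=x^2g_ih$ and $h_{ij}=x^4g_ig_jh$, and (I) holds. Since $\lambda_{(-1,0)}=1/g_1$ and $\lambda_{(-2,0)}=1/g_2$, we have $\lambda_{(-1,0)}h_1=\lambda_{(-2,0)}h_2$. So (S2) fails.

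Next we check (7) for $\beta\ne0$. Any linear relation extends to all $x\in\mathbb R$ by analyticity. In the second list, the terms containing $h_ih_j$ vanish to order four at $x=0$, which forces the coefficients of $1$, $x$ and $e^{\beta x}$ to be zero. In the other two lists, divide by $h$ and separate the powers of $x$, using the independence of the functions $x^ke^{cx}$. Every relation thus splits into relations

$$
P(g_1,g_2)+e^{\beta x}Q(g_1,g_2)=0,
$$

where $P$ and $Q$ are homogeneous polynomials of the same degree.

Let $r=g_1/g_2$. If $Q\neq0$, then $e^{\beta x}=-P(r,1)/Q(r,1)$ except at finitely many values of $r$. But $r(-\infty)=r(0)=1$ and $r>1$ on $(-\infty,0)$, so $r$ takes every value in some interval at least twice, while $e^{\beta x}$ is injective. Hence $Q=0$, and then $P=0$ because $r$ is not constant. The three lists are therefore independent.

Finally, take $G_t$ and $G_t'$ as in (b). They lie in $\Xi(\log^2n)$ for small $t$ and large $n$. Since $h$ is smooth, the remainder in (b) is $O(t^2)$, so $H(G_t,G_t')\lesssim t^2$. Choose $t=\delta n^{-1/4}$ with $\delta$ small, and apply (10) to $\psi=\beta$. The two slopes differ by $1$, so for every estimator the risk in (6) is $\gtrsim t^2\asymp n^{-1/2}$ at one of the two points. This contradicts (6). ∎
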